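\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\prj}{\mathrm{prj}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Restricted smoothness with one linear constraint:\\ slower rates and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Yin showed that accelerated gradient descent keeps its complexity $O(\sqrt{R/\epsilon})$ on a convex function $f$ whose gradient is $R$-Lipschitz only on the segments from $x$ to $x-\frac1R\nabla f(x)$, and keeps $O(\sqrt{R/\nu}\log\frac1\epsilon)$ under restricted strong convexity. This paper determines how far these results extend to constrained and regularized problems. Neither bound survives a single linear constraint, whatever first-order method is used. Let $D$ bound the initial distance to the solution set and let $G$ bound $\|\nabla f\|$ on that set. When $RD^2/\epsilon$ exceeds an absolute constant, we prove that the dimension-free oracle complexity, deterministic or randomized, is $\Theta\big((\frac{RD^2}{\epsilon})^{3/5}(1+\frac{G^2}{R\epsilon})^{1/5}\big)$. If the objective also grows quadratically with constant $\nu$, and $R/\nu$ and $\nu D^2/\epsilon$ exceed absolute constants, it is $\Theta\big((\frac R\nu)^{3/5}[\log\frac{\nu D^2}{\epsilon}+(\frac{G^2}{R\epsilon})^{1/5}]\big)$. Thus a constraint with a zero multiplier already changes the exponent, and a nonzero multiplier rules out a dimension-free linear rate. If $f$ satisfies only the descent inequality on those segments (directional smoothness), the exponents become $2/3$ and $1/3$. For $\epsilon\le G^2/(2R)$, the bounds without quadratic growth remain tight when the constraint is replaced by a linear term or an $\ell_1$ penalty.
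\end{abstract}

\section{Introduction}
Gradient methods are often applied to problems with a simple constraint or a regularizer such as the $\ell_1$ norm. In the classical theory this costs nothing: the gradient step becomes a proximal step, and the complexity bounds stay the same.

We study the convex problem
\begin{equation}\label{prob}
F^*:=\min_{x\in\RR^n}F(x),\qquad F(x):=f(x)+\psi(x).
\end{equation}
Here $f:\RR^n\to\RR$ is convex and differentiable and is accessed through its values and gradients. The function $\psi$ is proper, closed, convex and completely known; it may be the indicator function of a feasible set. The solution set $\cX^*$ is assumed nonempty. Throughout, $D$ bounds the distance from the starting point to $\cX^*$, and $G$ bounds $\|\nabla f\|$ on $\cX^*$. For one linear constraint with a unit normal, $G$ bounds the Lagrange multiplier.

If $\nabla f$ is globally $R$-Lipschitz, the accelerated proximal gradient method reaches accuracy $\epsilon$ in $O(\sqrt{RD^2/\epsilon})$ iterations \cite{BT,N13,Tseng}. If $F$ also grows quadratically away from $\cX^*$ with constant $\nu$, restarts give $O(\sqrt{R/\nu}\log\frac{\nu D^2}{\epsilon})$ \cite{NNG}. These bounds do not depend on $\psi$ or $G$, and they are optimal \cite{NY,N04}.

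For $\psi=0$, Zhang and Yin \cite{ZY} obtained both bounds when $\nabla f$ is $R$-Lipschitz only on the segments traced by gradient steps. Mishkin et al.\ \cite{MKWDG} later developed a theory of \emph{directional smoothness}, in which acceleration needs only the descent inequality along each step. We denote the two resulting classes by $\cL^1_R$ and $\cL^2_R$. Both contain all convex functions with $R$-Lipschitz gradients, so the order of the accelerated bounds in \cite{ZY} cannot be improved. What could be improved is their scope, from $\psi=0$ to general $\psi$. Table \ref{tab} shows the outcome.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c|c}\hline
class & quadratic growth & $\psi=0$ (known) & general $\psi$, $G=0$ & added term if $G>0$\\\hline
$\cL^1_R$ & no & $(\frac{RD^2}{\epsilon})^{1/2}$ & $(\frac{RD^2}{\epsilon})^{3/5}$ & $(RGD^3)^{2/5}\,\epsilon^{-4/5}$\\
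$\cL^1_R$ & yes & $(\frac R\nu)^{1/2}\log\frac{\nu D^2}{\epsilon}$ & $(\frac R\nu)^{3/5}\log\frac{\nu D^2}{\epsilon}$ & $(R^2G^2/\nu^3)^{1/5}\,\epsilon^{-1/5}$\\\hline
$\cL^2_R$ & no & $(\frac{RD^2}{\epsilon})^{1/2}$ & $(\frac{RD^2}{\epsilon})^{2/3}$ & $(RG^2D^4)^{1/3}\,\epsilon^{-1}$\\
$\cL^2_R$ & yes & $(\frac R\nu)^{1/2}\log\frac{\nu D^2}{\epsilon}$ & $(\frac R\nu)^{2/3}\log\frac{\nu D^2}{\epsilon}$ & $(RG^2/\nu^2)^{1/3}\,\epsilon^{-1/3}$\\\hline
\end{tabular}
\caption{Dimension-free oracle complexities of \eqref{prob}. The last two columns are proved here and are tight up to absolute constants in the parameter ranges of Theorem \ref{thm:main}.}\label{tab}
\end{table}

\subsection{Contributions}
We prove the lower bounds in the last two columns of Table \ref{tab}. They hold in sufficiently high dimension for all randomized first-order methods, including those that query infeasible points. The feasible set is a half-space. Without the constraint, the hard function is easy: it is restricted strongly convex with condition number $48$.

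We also prove the matching upper bounds. They are attained by the accelerated proximal gradient method with a stepsize that depends on the target accuracy. The analysis rests on the fact that gradients in $\cL^1_R$ and $\cL^2_R$ are locally H\"older continuous in \emph{every} direction, with the sharp exponents $1/2$ and $1/3$.

Consequently, global smoothness and its two restricted versions, which have the same complexity without constraints, have three different complexities once a constraint is present.

\subsection{Outline of the paper}
Section \ref{sc:cond} gives the definitions, the regularity estimates, and the constructions behind the lower bounds. Section \ref{sc:main} proves the complexity bounds. Section \ref{sc:l1} treats linear terms and $\ell_1$ penalties, and Section \ref{sc:concl} lists what remains open.

\section{Restricted conditions}\label{sc:cond}
We write $\|\cdot\|$ for the Euclidean norm, $\lfloor u,v\rfloor$ for the segment from $u$ to $v$, and $s_+=\max\{s,0\}$.

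\begin{definition}[Restricted Lipschitz gradient -- RLG($R$) \cite{ZY}]
A differentiable $f$ is RLG($R$) if, for every $z\in\RR^n$, the map $\nabla f$ is $R$-Lipschitz on $\lfloor z,z-\frac1R\nabla f(z)\rfloor$.
\end{definition}

\begin{definition}[Restricted descent -- RD($R$)]
A differentiable $f$ is RD($R$) if
\begin{equation}\label{rd}
f(z-s\nabla f(z))\le f(z)-\Big(s-\frac{Rs^2}{2}\Big)\|\nabla f(z)\|^2,\qquad\forall z\in\RR^n,\ s\in[0,1/R].
\end{equation}
\end{definition}
Integration along the segment shows that RLG($R$) implies RD($R$). For convex $f$, RD($R$) says that the optimal point-wise directional smoothness of \cite{MKWDG} is at most $R$ along these steps.

\begin{definition}[Quadratic growth -- QG($\nu$)]
Problem \eqref{prob} satisfies QG($\nu$) if $F(x)-F^*\ge\frac\nu2\dist(x,\cX^*)^2$ for all $x$.
\end{definition}
In \cite{ZY}, a convex $f$ with a minimizer is called restricted strongly convex, or RSC($\nu$), if $\langle\nabla f(x),x-x_\prj\rangle\ge\nu\|x-x_\prj\|^2$, where $x_\prj$ is the minimizer nearest to $x$. For $\psi=0$, RSC($\nu$) implies QG($\nu$) \cite[Lemma 3]{ZY}, and QG($\nu$) implies RSC($\nu/2$) by convexity. So QG extends RSC to problem \eqref{prob}.

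\begin{definition}[Problem classes and complexity]
Let $\cL^1_R$ and $\cL^2_R$ consist of the convex RLG($R$) and the convex RD($R$) functions, respectively. For $p\in\{1,2\}$, let $\cP^p(R,D,G)$ consist of all instances $(f,\psi,x^{(0)})$ of \eqref{prob}, in all dimensions, with
$$f\in\cL^p_R,\qquad x^{(0)}\in\dom\psi,\qquad\dist(x^{(0)},\cX^*)\le D,\qquad\|\nabla f\|\le G\ \text{ on }\cX^*.$$
Let $\cP^p_\nu(R,D,G)$ be the subclass satisfying QG($\nu$).

A method knows $\psi$, $x^{(0)}$ and the class parameters, may be randomized, and may request $(f(x),\nabla f(x))$ at any $x\in\RR^n$. The \emph{$\epsilon$-complexity} of a class is the least $N$ such that some method, on every instance, makes at most $N$ requests and with probability at least $1/2$ returns $\hat x$ with $F(\hat x)-F^*\le\epsilon$.
\end{definition}

The results of \cite{ZY,MKWDG} on these conditions concern unconstrained problems. For general $\psi$, the only earlier lower bounds we know for $\cP^p$ are those inherited from globally smooth functions. A different relaxation, a quadratic upper bound on $f-\min f$, has complexity $\Theta(1/\epsilon)$ already without constraints \cite{GTD}.

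The closest theory is that of $s$-H\"older gradients. There the complexity has order $\epsilon^{-2/(1+3s)}$ \cite{NN,GN,N15}, and for $s<1$ it stays polynomial in $1/\epsilon$ under strong convexity \cite{NN,RA,Doikov}. The powers of $\epsilon$ in the last column of Table \ref{tab} are those of $s=1/2$ and $s=1/3$. The H\"older lower bounds do not apply to $\cL^p_R$, however, as the column $\psi=0$ shows. The exponents $3/5$ and $2/3$ are also smaller than the H\"older ones.

\subsection{Properties}
Convexity spreads the restricted conditions to all pairs of points, at the cost of a weaker modulus of continuity.

\begin{lemma}\label{lem:holder}
If $f\in\cL^p_R$ with $p\in\{1,2\}$, then for all $x,y\in\RR^n$,
\begin{equation}\label{holder}
\|\nabla f(x)-\nabla f(y)\|^{p+1}\le2R\,\big(\|\nabla f(x)\|+\|\nabla f(y)\|\big)^p\,\|x-y\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $v=\nabla f(x)-\nabla f(y)$, $\delta=\|v\|$, and $S=\|\nabla f(x)\|+\|\nabla f(y)\|\ge\delta$. We may assume $\delta>0$. For $s\in[0,1/R]$, put $x'=x-s\nabla f(x)$ and $y'=y-s\nabla f(y)$.

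For $p=1$, take $s=\delta/(\sqrt2RS)$ and $v'=\nabla f(x')-\nabla f(y')$. RLG gives $\|v'-v\|\le RsS=\delta/\sqrt2$. Hence $v'\ne0$ and $2\langle v',v\rangle\ge\|v'\|^2+\delta^2/2\ge\sqrt2\,\delta\|v'\|$. By monotonicity of $\nabla f$,
$$0\le\langle v',x'-y'\rangle=\langle v',x-y\rangle-s\langle v',v\rangle\le\|v'\|\Big(\|x-y\|-\frac{\delta^2}{2RS}\Big).$$

For $p=2$, convexity and \eqref{rd} give
$$f(y)+\langle\nabla f(y),x'-y\rangle\le f(x')\le f(x)-\Big(s-\frac{Rs^2}2\Big)\|\nabla f(x)\|^2.$$
Adding the same inequality with $x$ and $y$ exchanged, we get
$s\delta^2-\frac{Rs^2}{2}S^2\le\langle v,x-y\rangle\le\delta\|x-y\|$.
Now take $s=\delta^2/(RS^2)$.
\end{proof}

The constant in \eqref{holder} depends on the size of the gradient. The next lemma controls that size by the objective error.

\begin{lemma}\label{lem:inexact}
Consider an instance in $\cP^p(R,D,G)$. Let $0<\tau\le1/2$, $L=4R\tau^{-p}$, and $\eta=8\tau^{p+2}$. For all $x\in\dom\psi$ and $y\in\RR^n$,
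\begin{equation}\label{inexact}
f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2+\eta\Big(F(x)-F^*+\frac{G^2}R\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $g=\nabla f(x)$, $x^*\in\cX^*$, and $g^*=\nabla f(x^*)$. Convexity and \eqref{rd} give
$$f(x^*)+\langle g^*,x-g/R-x^*\rangle\le f(x-g/R)\le f(x)-\|g\|^2/(2R).$$
Since $-g^*\in\partial\psi(x^*)$, we also have $f(x)-f(x^*)-\langle g^*,x-x^*\rangle\le F(x)-F^*$. Therefore $\|g\|^2\le2R(F(x)-F^*)+2G\|g\|$, which implies
\begin{equation}\label{gradbd}
\|g\|^2\le4R(F(x)-F^*)+4G^2.
\end{equation}
Define $\delta$ and $S$ as in the previous proof. By convexity, $f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\delta\|x-y\|$. If $\delta>\tau S$, then \eqref{holder} gives $\delta\le\frac L2\|x-y\|$, and \eqref{inexact} follows. Otherwise $\delta\le\tau(2\|g\|+\delta)$, so $\delta\le4\tau\|g\|$ and
$$\delta\|x-y\|\le\frac L2\|x-y\|^2+\frac{8\tau^2}{L}\|g\|^2=\frac L2\|x-y\|^2+\frac{\eta}{4R}\|g\|^2.$$
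Inequality \eqref{gradbd} finishes the proof.
\end{proof}

\subsection{Examples of RLG and RD functions}
If $\nabla f$ has a large component normal to a hyperplane, the gradient segments are almost perpendicular to that hyperplane and detect little of the curvature within it. A constraint can then cancel the normal component and expose this curvature.

\begin{example}[Sharpness of Lemma \ref{lem:holder}]\label{ex}
Let $0<\sigma\le1$ and $f(t,y)=t+h(y)$ on $\RR^2$, where $h'(y)$ is $\sigma^{-p}y$ clipped to $[-\sigma,\sigma]$. At unit speed along any gradient segment, $y$ changes at rate at most $\sigma$. So $\nabla f$ changes at rate at most $\sigma^{1-p}$, and $f$ has second derivative at most $\sigma^{2-p}$. Thus $f\in\cL^p_1$. At the points $(0,\pm\sigma^{p+1})$, the ratio of the left side of \eqref{holder} to its right side tends to $1/2$ as $\sigma\to0$. Moreover, under the constraint $t\ge0$, projected gradient descent with any stepsize $s\ge2\sigma^p$ has the cycle $(0,\pm s\sigma/2)$.
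\end{example}

Both H\"older exponents have precedents. Boulmezaoud, Daniilidis and L\^e \cite[Proposition 3.3]{BDL} use $e^t+\frac23|y|^{3/2}$ to show that $\|\nabla f\|$ can be locally Lipschitz when $\nabla f$ is not. The exponent $1/3$ occurs in Aronsson's nonconvex function $|t|^{4/3}-|y|^{4/3}$, whose curvature along the gradient vanishes \cite{Aronsson}.

The function in Example \ref{ex} has no unconstrained minimizer, and its gradient does not vanish at the solution. The following construction avoids both limitations by letting the normal component scale with $\sqrt f$.

\begin{definition}\label{def:adm}
A differentiable $\phi:\RR^m\to[0,\infty)$ is \emph{$p$-admissible} if $w=\sqrt{2\phi}$ is convex and $1$-Lipschitz and, for each $y$, there is $\sigma\in(0,1]$ such that
$$\|\nabla\phi(y)\|\le\sigma w(y)\qquad\text{and}\qquad\nabla\phi\text{ is $\sigma^{-p}$-Lipschitz on }\lfloor y,y-\nabla\phi(y)\rfloor.$$
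\end{definition}

\begin{theorem}[Lifting]\label{thm:lift}
Let $p\in\{1,2\}$, let $\phi$ be $p$-admissible, and define on $\RR\times\RR^m$
\begin{equation}\label{lift}
f(t,y)=\frac12\Big(2t+\sqrt{t^2+2\phi(y)}\Big)_+^2 .
\end{equation}
Then $f\in\cL^p_{24}$ and $f$ is RSC($1/2$). Furthermore,
\begin{equation}\label{trace}
f(0,y)=\phi(y),\qquad\nabla f(0,y)=(2w(y),\nabla\phi(y)),\qquad f(t,y)\ge\phi(y)+2t^2\ \text{ for }t\ge0.
\end{equation}
\end{theorem}
\begin{proof}
The function $\rho=\sqrt{t^2+w(y)^2}$ is convex and $1$-Lipschitz, so $f$ is convex. Where $\rho>0$, put $\chi=t/\rho\in[-1,1]$ and $A(\chi)=(1+2\chi)_+(2+\chi)$. Then
\begin{equation}\label{liftgrad}
\partial_tf=\rho A(\chi),\qquad\nabla_yf=(1+2\chi)_+\nabla\phi(y).
\end{equation}
Where $\rho=0$, the bound $0\le f\le\frac92\rho^2$ shows that $f$ is differentiable with zero gradient. Being convex and differentiable, $f$ is $C^1$. The relations \eqref{trace} follow from \eqref{lift} and \eqref{liftgrad}.

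Fix $x_0=(t_0,y_0)$ with $\nabla f(x_0)\ne0$, and let $\sigma$ be given by Definition \ref{def:adm} at $y_0$. Traverse $\lfloor x_0,x_0-\frac1{24}\nabla f(x_0)\rfloor$ by arc length $s$, and denote derivatives in $s$ by dots. By \eqref{liftgrad}, $y$ stays in $\lfloor y_0,y_0-\nabla\phi(y_0)\rfloor$, $t$ strictly decreases, and
$$\|\dot y\|\le\frac{\|\nabla_yf(x_0)\|}{\partial_tf(x_0)}\le\frac{\|\nabla\phi(y_0)\|}{\rho(x_0)}\le\sigma.$$
In particular, $\rho$ vanishes at no more than one point of the segment. Elsewhere, all quantities in \eqref{liftgrad} are locally Lipschitz in $s$.

The planar curve $(t,w(y))$ has speed at most $1$. Its radius is $\rho$ and the cosine of its polar angle is $\chi$, so $|\dot\rho|\le1$ and $|\dot\chi|\le1/\rho$. On $[-1,1]$, the function $A$ is $9$-Lipschitz and bounded by $9$. Since $\|\nabla\phi\|\le w\le\rho$, we obtain almost everywhere
$$\Big|\frac{d}{ds}\partial_tf\Big|\le18,\qquad\Big\|\frac d{ds}\nabla_yf\Big\|\le2|\dot\chi|\,\|\nabla\phi\|+3\sigma^{-p}\|\dot y\|\le2+3\sigma^{1-p}.$$
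As $\nabla f$ is continuous, these bounds can be integrated over the whole segment. For $p=1$, they show that $\nabla f$ is $23$-Lipschitz on it. For $p=2$, they give $\ddot f\le18+\sigma(2+3/\sigma)\le23$, which implies \eqref{rd} with $R=24$.

Finally, $\zeta=2t+\rho$ increases in $t$ with slope at least $1$, so $f$ vanishes at $(t-\zeta_+,y)$. Hence $\min f=0$ and $\langle\nabla f(x),x-x_\prj\rangle\ge f(x)=\frac12\zeta_+^2\ge\frac12\|x-x_\prj\|^2$.
\end{proof}

\subsection{Chain functions}\label{sc:chain}
We now build the functions to be lifted. Each hides $T$ directions and reveals at most one per query. Smoothing a maximum of coordinates is a standard way to achieve this \cite{NY,GN}, and \cite{GTD} uses $\|\cdot\|_\infty^2$. Here we also need $\sqrt\phi$ to be convex and the growth constant to be independent of $T$. We therefore use a norm made of discounted running maxima.

Fix orthonormal $u_1,\dots,u_T\in\RR^m$ and parameters $0<\alpha\le1/16$, $\gamma\ge0$, and $d,\ell,\Lambda>0$. Put $\omega=1-\alpha$. Let $c\in\RR^T$ have entries $c_i=c_1\omega^{4(i-1)}>0$ and norm $d$. Since $c_1^2\ge(1-\omega^8)d^2\ge\alpha d^2$ and $\omega^4\ge e^{-5\alpha}$,
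\begin{equation}\label{cT}
c_T\ge\sqrt\alpha\,d\,e^{-5\alpha(T-1)}.
\end{equation}
For $1\le k\le T$, define a seminorm $M_k$ on $\RR^T$ by
$$M_k(z)^2=(1-\omega^2)\sum_{j=1}^\infty\ \max_{1\le i\le\min\{j,k\}}\omega^{2(j-i)}z_i^2 .$$
Keeping one entry of each maximum, or replacing each maximum by a sum, gives
\begin{equation}\label{norms}
|z_k|\le M_k(z)\le M_T(z)\le\|z\|,\qquad M_T(z)\ge\sqrt\alpha\,\|z\|.
\end{equation}
Let $z_i(v)=c_i-\langle u_i,v\rangle$ and
\begin{align}
W_k(v)&=\gamma+\ell\max\big\{M_k(z(v)),\ 2\|v\|-4d\big\},\nonumber\\
\phi_k(y)&=\min_{v\in\RR^m}\Big\{\frac12W_k(v)^2+\frac\Lambda2\|y-v\|^2\Big\}.\label{env}
\end{align}
As a Moreau envelope, $\phi_k$ is convex with a $\Lambda$-Lipschitz gradient. It depends only on $u_1,\dots,u_k$, and $\phi_k\le\phi_T$. Set $w_T=\sqrt{2\phi_T}$, $\bar y=\sum_ic_iu_i$, and $\xi=\alpha c_T/2$. Call $y$ \emph{$k$-blind} if $\|y\|\ge10d$ or if $|\langle u_i,y\rangle|\le\xi$ for all $i\ge k$.

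\begin{lemma}\label{lem:chain}
Assume that
\begin{equation}\label{cond}
\ell^2\le\alpha\Lambda\qquad\text{and}\qquad\gamma\ell\le\alpha\Lambda c_T.
\end{equation}

1) $w_T$ is convex and $2\ell$-Lipschitz, and $w_T\ge w_T(\bar y)=\gamma$.

2) If $\|y\|\ge10d$, then $\phi_k(y)=\frac{\Lambda}{2(\Lambda+4\ell^2)}V(y)^2$ for every $k$, where $V(y)=\gamma+\ell(2\|y\|-4d)$.

3) If $y$ is $k$-blind, then $\phi_T(y)=\phi_k(y)$, $\nabla\phi_T(y)=\nabla\phi_k(y)$, and $w_T(y)\ge\gamma+\ell c_T/2$.
\end{lemma}
\begin{proof}
1) We have $w_T(y)=\min_h(W_T(y-h)^2+\Lambda\|h\|^2)^{1/2}$. The minimized expression is jointly convex in $(y,h)$ and $2\ell$-Lipschitz in $y$. Also, $W_T\ge W_T(\bar y)=\gamma$.

2) If $\|v\|\ge5d$, then $M_k(z(v))\le d+\|v\|\le2\|v\|-4d$, so $W_k(v)=V(v)$. Let $v=y-s\,y/\|y\|$ with $s=2\ell V(y)/(\Lambda+4\ell^2)$. By \eqref{cond}, $s\le2\alpha d+4\alpha\|y\|<\|y\|/2$, and thus $\|v\|>5d$. Since $2\ell V(v)=\Lambda s$, this $v$ is stationary for the convex problem \eqref{env}. Substituting it gives the formula.

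3) It suffices to show that the minimizer $v$ in \eqref{env} satisfies
\begin{equation}\label{goal}
W_T(v)=W_k(v)\ge\gamma+\ell c_T/2.
\end{equation}
Indeed, the nonnegative differentiable function $\phi_T-\phi_k$ then vanishes at $y$, so its gradient vanishes there too, and $w_T(y)\ge W_k(v)$. If $\|y\|\ge10d$, then \eqref{goal} follows from the proof of part 2). Assume therefore that $|\langle u_i,y\rangle|\le\xi$ for all $i\ge k$, and write $z=z(v)$.

Every $g\in\partial M_k(z)$ has $g_i=0$ for $i>k$ and $|g_k|\le1$. It also satisfies $M_k(z)|g_k|\le|z_k|$. To see this, note that $M_k(z)g$ is a subgradient of $\frac12M_k^2$, and that replacing $z_k$ by $z_k'$ changes $M_k^2$ by at most $|(z_k')^2-z_k^2|$. The optimality condition $\Lambda(y-v)\in W_k(v)\,\partial W_k(v)$ and the subdifferential rule for a maximum now give
$$\Lambda(y-v)=\mu v-\sum_{i\le k}\beta_iu_i,\qquad\mu\ge0,\qquad|\beta_k|\le\gamma\ell+\ell^2|z_k|.$$
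Here we used that $W_k(v)=\gamma+\ell M_k(z)$ whenever the first entry of the maximum is active. Taking inner products with $u_i$ and using \eqref{cond}, we obtain
$$|\langle u_i,v\rangle|\le\xi\quad(i>k),\qquad|\langle u_k,v\rangle|\le\xi+\alpha c_k+\alpha|z_k|.$$
The second bound gives $(1+\alpha)|z_k|\ge\omega c_k-\xi$, so $|z_k|\ge\omega^2c_k-\xi\ge c_T/2$. For $i>k$, it follows that
$$\omega^{i-k}|z_k|\ge\omega^{2-3(i-k)}c_i-\xi\ge(1+\alpha)c_i-\xi\ge c_i+\xi\ge|z_i|.$$
Hence the coordinates $i>k$ raise none of the maxima in $M_T(z)$. Thus $M_T(z)=M_k(z)\ge|z_k|\ge c_T/2$, which proves \eqref{goal}.
\end{proof}

\begin{lemma}\label{lem:hide}
Assume \eqref{cond} and $m\ge T+1000\,d^2T^2/\xi^2$, and draw the orthonormal vectors $u_1,\dots,u_T$ uniformly at random. If a randomized method requests $(\phi_T,\nabla\phi_T)$ at fewer than $T$ points, then its output is $T$-blind with probability at least $9/10$.
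\end{lemma}
The proof is the random rotation argument of \cite{WS,CDHS} and is given in the Appendix.

\section{Main results}\label{sc:main}
From now on, $p\in\{1,2\}$ and
$$a=\frac{p+2}{p+4},\qquad b=\frac p{p+4}.$$
Thus $(a,b)=(\frac35,\frac15)$ for RLG and $(a,b)=(\frac23,\frac13)$ for RD. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\begin{theorem}[Complexity]\label{thm:main}
Let $R,D,\epsilon>0$ and $G\ge0$.

1) If $\epsilon\le10^{-8}RD^2$, the $\epsilon$-complexity of $\cP^p(R,D,G)$ is
$$\Theta\left(\Big(\frac{RD^2}\epsilon\Big)^a\Big(1+\frac{G^2}{R\epsilon}\Big)^b\right).$$

2) If $0<\nu\le10^{-7}R$ and $\epsilon\le\nu D^2/8$, the $\epsilon$-complexity of $\cP^p_\nu(R,D,G)$ is $\Theta(N_\nu)$, where
$$N_\nu:=\Big(\frac R\nu\Big)^a\left[\log\frac{\nu D^2}\epsilon+\Big(\frac{G^2}{R\epsilon}\Big)^b\right].$$
\end{theorem}
The upper bounds are Theorems \ref{thm:up} and \ref{thm:restart}, whose methods are deterministic. The lower bounds are Theorem \ref{thm:low} and Corollary \ref{cor:low}.

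\subsection{Accelerated proximal gradient descent}
\begin{algorithm}[htb]
\caption{Accelerated proximal gradient method}\label{alg}
\begin{tabbing}
\textbf{Input:} $v^{(0)}=x^{(0)}\in\dom\psi$, inverse stepsize $L$, and iteration count $N$.\\
1: \textbf{for} $k=0,\dots,N-1$ \textbf{do}\\
2: \quad $\theta_k=2/(k+2)$ and $y^{(k)}=(1-\theta_k)x^{(k)}+\theta_kv^{(k)}$;\\
3: \quad $x^{(k+1)}=\argmin_x\big\{\langle\nabla f(y^{(k)}),x\rangle+\frac L2\|x-y^{(k)}\|^2+\psi(x)\big\}$;\\
4: \quad $v^{(k+1)}=x^{(k)}+(x^{(k+1)}-x^{(k)})/\theta_k$;\\
5: \textbf{end for}
\end{tabbing}\vspace{-10pt}
\end{algorithm}
Algorithm \ref{alg} is a standard form of FISTA \cite{BT,Tseng}. As in \cite{DGN,N15}, we treat the lack of smoothness as an error in the quadratic upper bound. The additional point is that one part of the error in \eqref{inexact} is proportional to $F(x)-F^*$, so the potential function can absorb it. Write $\Delta_k=F(x^{(k)})-F^*$.

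\begin{theorem}[Upper bound for $\cP^p$]\label{thm:up}
Consider an instance in $\cP^p(R,D,G)$. Let $\epsilon>0$ and $\Gamma=1+G^2/(R\epsilon)$. Algorithm \ref{alg} with
$$N=\big\lceil32\,(RD^2/\epsilon)^a\,\Gamma^b\big\rceil,\qquad L=4R\,(32N\Gamma)^{p/(p+2)}$$
achieves $\Delta_N\le\epsilon$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:inexact} with $\tau=(32N\Gamma)^{-1/(p+2)}\le1/2$, so that $\eta=1/(4N\Gamma)$. The objective in Step 3 is $L$-strongly convex. Together with \eqref{inexact} and the convexity of $f$, this gives, for every $z$,
$$F(x^{(k+1)})\le F(z)+\frac L2\|z-y^{(k)}\|^2-\frac L2\|z-x^{(k+1)}\|^2+\eta\Big(\Delta_{k+1}+\frac{G^2}R\Big).$$
Let $x^*$ be the solution nearest to $x^{(0)}$, and take $z=(1-\theta_k)x^{(k)}+\theta_kx^*$. Then $z-y^{(k)}=\theta_k(x^*-v^{(k)})$ and $z-x^{(k+1)}=\theta_k(x^*-v^{(k+1)})$, so
\begin{equation}\label{step}
\Delta_{k+1}\le(1-\theta_k)\Delta_k+\frac{L\theta_k^2}2\big(\|v^{(k)}-x^*\|^2-\|v^{(k+1)}-x^*\|^2\big)+\eta\Big(\Delta_{k+1}+\frac{G^2}R\Big).
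\end{equation}
Define $E_0=\frac L2\|x^{(0)}-x^*\|^2$ and $E_k=\Delta_k/\theta_{k-1}^2+\frac L2\|v^{(k)}-x^*\|^2$ for $k\ge1$. We have $\theta_0=1$, and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ for $k\ge1$. Dividing \eqref{step} by $\theta_k^2$ therefore yields
$$(1-\eta)E_{k+1}\le E_k+\frac{\eta G^2}{R\,\theta_{N-1}^2},\qquad0\le k<N.$$
Since $(1-\eta)^N\ge1/2$, we conclude that
$$\Delta_N\le\theta_{N-1}^2E_N\le\frac{4LD^2}{N^2}+\frac{2N\eta G^2}R=\frac{16RD^2(32\Gamma)^{b/a}}{N^{1/a}}+\frac{G^2}{2R\Gamma}.$$
The last term is at most $\epsilon/2$. So is the one before it, by the choice of $N$ and $a+b\le1$.
\end{proof}
For $p=1$ and $G=0$, the stepsize has order $1/(RN^{1/3})$ and the error bound has order $RD^2/N^{5/3}$.

\begin{theorem}[Upper bound for $\cP^p_\nu$]\label{thm:restart}
Let $0<\nu\le R$ and $0<\epsilon\le\nu D^2/8$. On $\cP^p_\nu(R,D,G)$, Algorithm \ref{alg} with restarts reaches accuracy $\epsilon$ in $O(N_\nu)$ iterations.
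\end{theorem}
\begin{proof}
Let $D_j=2^{-j}D$ and $\epsilon_j=\nu D_j^2/8$. In stage $j=0,1,\dots$, start from the current point and apply Theorem \ref{thm:up} with $D_j$ and $\epsilon_j$. By QG($\nu$), the output is within distance $D_{j+1}$ of $\cX^*$, as the next stage requires. Stop after the first stage $J$ with $\epsilon_J\le\epsilon$. Then $\epsilon_J>\epsilon/4$ and $J+1=O(\log\frac{\nu D^2}\epsilon)$. Stage $j$ takes $O\big((R/\nu)^a[1+(G^2/(R\epsilon_j))^b]\big)$ iterations. The terms containing $G$ form a geometric series, so the total is $O(N_\nu)$.
\end{proof}

\subsection{Lower bounds}
\begin{theorem}[Lower bound for $\cP^p_\nu$]\label{thm:low}
Let $G\ge0$, $0<\nu\le10^{-7}R$, and $0<\epsilon\le\nu D^2/8$. The $\epsilon$-complexity of $\cP^p_\nu(R,D,G)$ is $\Omega(N_\nu)$. This remains true on the subclass in which $\psi$ is the indicator function of a half-space and $f$ is RSC($R/48$).
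\end{theorem}
\begin{proof}
Multiplying $F$ by a positive constant multiplies $R,\nu,G,\epsilon$ by that constant. So we may assume $R=24$, and then $800\nu<1/256$. In each of the two cases below, we use Section \ref{sc:chain}, with $m$ as in Lemma \ref{lem:hide}, to construct a function $\phi$ equal to $\phi_T$ or to $\phi_T+\frac\nu2\|\cdot\|^2$. Its minimum value $\phi^*$ and minimizer set $\cY^*$ will satisfy:
\begin{enumerate}
\item[(i)] $\phi$ is $p$-admissible;
\item[(ii)] $\phi(y)-\phi^*\ge\frac\nu2\dist(y,\cY^*)^2$ for all $y$, $\ \dist(0,\cY^*)\le D$, and $2\sqrt{2\phi^*}\le G$;
\item[(iii)] $\phi(y)-\phi^*>\epsilon$ at every $T$-blind $y$.
\end{enumerate}
These properties imply that the complexity is at least $T$. Indeed, define $f$ by \eqref{lift}, let $\psi$ be the indicator function of $\{t\ge0\}$, and take $x^{(0)}=0$. By \eqref{trace}, we have $\cX^*=\{0\}\times\cY^*$, $\|\nabla f\|=2\sqrt{2\phi^*}$ on $\cX^*$, and
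$$F(t,y)-F^*\ge\phi(y)-\phi^*+2t^2.$$
By Theorem \ref{thm:lift} and (ii), the instance lies in the stated subclass. A query to $f$ at $(t,y)$ can be answered by one query to $\phi_T$ at $y$. By Lemma \ref{lem:hide} and (iii), a method making fewer than $T$ queries fails with probability at least $9/10$ for random $u_1,\dots,u_T$, and hence also for some fixed choice of them.

\medskip\noindent\textbf{Case A: the logarithmic term.} Take $\phi=\phi_T$ with
$$\gamma=0,\quad d=D,\quad\alpha=(100\nu)^a,\quad\ell=5\sqrt{\nu/\alpha},\quad\Lambda=\ell^2/\alpha,\quad T=\Big\lceil\frac1{10\alpha}\log\frac{\nu D^2}\epsilon\Big\rceil.$$
Since $a\ge1/2$, we have $\alpha\le1/16$, and \eqref{cond} holds. The number $\sigma=2\ell$ satisfies $\sigma^{p+2}=\alpha$, so $\sigma\le1$ and $\Lambda=\sigma^{-p}/4$. Part 1) of Lemma \ref{lem:chain} gives (i).

For (ii), note that $\phi^*=0$ and $\cY^*=\{y:z(y)=0,\ \|y\|\le2D\}$. This set contains $\bar y$, whose norm is $D$. Given $v$, let $v'$ be its projection onto the affine space $\{z=0\}$, so that $\|v-v'\|=\|z(v)\|$. If $\|v'\|=2D+s$ with $s>0$, then $\bar y+\frac D{D+s}(v'-\bar y)$ lies in $\cY^*$ and within distance $3s$ of $v'$. With \eqref{norms}, this gives
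$$\dist(v,\cY^*)\le4\|z(v)\|+3(\|v\|-2D)_+\le\Big(\frac4{\sqrt\alpha}+\frac32\Big)\frac{W_T(v)}\ell.$$
Now let $v$ attain the minimum that defines $\phi_T(y)$. Both $W_T(v)$ and $\sqrt\Lambda\,\|y-v\|$ are at most $w_T(y)$. Hence
$$\dist(y,\cY^*)\le\Big(\frac4{\sqrt\alpha}+\frac32+\sqrt\alpha\Big)\frac{w_T(y)}\ell\le\frac{5\,w_T(y)}{\ell\sqrt\alpha}=\frac{w_T(y)}{\sqrt\nu},$$
which proves (ii). At a $T$-blind point, part 3) of Lemma \ref{lem:chain} and \eqref{cT} give
$$\phi(y)\ge\frac{\ell^2c_T^2}8\ge\frac{25}8\,\nu D^2e^{-10\alpha(T-1)}>\epsilon,$$
which is (iii). So the complexity is at least $T=\Omega\big((R/\nu)^a\log\frac{\nu D^2}\epsilon\big)$.

\medskip\noindent\textbf{Case B: the polynomial term.} If $G^2<2R\epsilon$, then $(G^2/(R\epsilon))^b\le2\le\log\frac{\nu D^2}\epsilon$, and Case A proves the theorem. Assume therefore that $G^2\ge2R\epsilon=48\epsilon$. Put $\gamma=G/3$ and $q=\epsilon/\gamma^2\le1/5$. Take $\phi=\phi_T+\frac\nu2\|\cdot\|^2$ with
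$$d=\sqrt{\frac{2\epsilon}\nu},\quad\alpha=(800\nu)^aq^b,\quad T=\Big\lceil\frac1{10\alpha}\Big\rceil,\quad r=\frac{5d}{\sqrt\alpha},\quad\ell=\frac{\nu r}\gamma,\quad\Lambda=\frac{10\nu}{\alpha^2}.$$
Then $\alpha\le1/16$ and $r\ge20d$, and \eqref{cT} gives $c_T\ge\sqrt\alpha\,d/2$. Condition \eqref{cond} holds because
$$\ell^2=50\nu q/\alpha\le\alpha\Lambda,\qquad\gamma\ell=5\nu d/\sqrt\alpha\le\alpha\Lambda c_T.$$
The choice of $\alpha$ also gives
\begin{equation}\label{balance}
(4\ell)^2=(800\nu)^{1-a}q^{1-b}\le1,\qquad(\Lambda+\nu)(4\ell)^p\le\frac{11\nu}{\alpha^2}\Big(\frac{800\nu q}\alpha\Big)^{p/2}=\frac{11}{800}.
\end{equation}

We check (i). The function $w=(w_T^2+\nu\|\cdot\|^2)^{1/2}$ is convex, with Lipschitz constant at most $\sqrt{4\ell^2+\nu}\le1$. If $\|y\|\le2r$, then
$$\|\nabla\phi(y)\|\le2\ell w_T(y)+2\nu r=2\ell\,(w_T(y)+\gamma)\le4\ell w(y).$$
Since $\nabla\phi$ is $(\Lambda+\nu)$-Lipschitz, \eqref{balance} allows $\sigma=4\ell$ at these points. On $\{\|y\|\ge r\}$, part 2) of Lemma \ref{lem:chain} shows that $\phi$ is radial. The radial eigenvalue of its Hessian is at most $4\ell^2+\nu$, and the other eigenvalues equal
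$$\frac{\|\nabla\phi(y)\|}{\|y\|}\le\frac{2\ell\gamma}r+4\ell^2+\nu=4\ell^2+3\nu\le\frac12.$$
So for $\|y\|>2r$, the segment $\lfloor y,y-\nabla\phi(y)\rfloor$ stays in this region, and $\sigma=1$ is allowed. This proves (i).

The function $\phi$ is $\nu$-strongly convex, and its minimizer $y^*$ satisfies
$$\frac{\gamma^2}2+\frac\nu2\|y^*\|^2\le\phi^*\le\phi(\bar y)=\frac{\gamma^2}2+\epsilon.$$
Hence $\|y^*\|\le d\le D$ and $2\sqrt{2\phi^*}\le2\gamma\sqrt{1+2q}\le G$, which proves (ii). At a $T$-blind point, part 3) of Lemma \ref{lem:chain} gives
\begin{equation}\label{gapB}
\phi(y)\ge\frac{\gamma^2}2+\frac{\gamma\ell c_T}2\ge\frac{\gamma^2}2+\frac{5\nu d^2}4\ge\phi^*+\frac32\epsilon,
\end{equation}
which implies (iii). So the complexity is at least $T=\Omega\big((R/\nu)^a(G^2/(R\epsilon))^b\big)$. The larger of the bounds from the two cases is $\Omega(N_\nu)$.
\end{proof}
The same proof works for the equality constraint $t=0$. With that constraint, the objective $F$ in Case B is $\nu$-strongly convex.

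\begin{corollary}[Lower bound for $\cP^p$]\label{cor:low}
If $G\ge0$ and $0<\epsilon\le10^{-8}RD^2$, the $\epsilon$-complexity of $\cP^p(R,D,G)$ is $\Omega\big((RD^2/\epsilon)^a(1+G^2/(R\epsilon))^b\big)$, even when $\psi$ is the indicator function of a half-space.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:low} with $\nu=8\epsilon/D^2$.
\end{proof}

\section{Application to $\ell_1$-regularized minimization}\label{sc:l1}
Sparse optimization is the application considered in \cite{ZY}. The dual objective used there has a globally Lipschitz gradient, so our lower bounds do not affect it. The situation is different for $f(x)+\lambda\|x\|_1$ when $f$ is only known to be RLG or RD.

\begin{theorem}\label{thm:l1}
Let $0<\epsilon\le\min\{10^{-8}RD^2,\ G^2/(2R)\}$. Restrict $\cP^p(R,D,G)$ to the instances with linear $\psi$, or to those with $\psi=\lambda\|\cdot\|_1$ for some $\lambda>0$. In both cases the $\epsilon$-complexity is
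$$\Theta\big((RGD^3)^{2/5}\epsilon^{-4/5}\big)\ \text{ for }p=1,\qquad\Theta\big((RG^2D^4)^{1/3}\epsilon^{-1}\big)\ \text{ for }p=2.$$
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:up}. For the lower bounds, scale to $R=24$ and take the function $f$ of Case B with $\nu=8\epsilon/D^2$. Its chain length $T$ has the required order. Let $w^*=w(y^*)\ge\gamma$. By rotational symmetry, $w^*$ does not depend on $u_1,\dots,u_T$, so it may be revealed to the method.

First let $\psi(t,y)=-2w^*t$. The convex function $(t,w)\mapsto\frac12(2t+\sqrt{t^2+w^2})_+^2$ has gradient $(2w^*,w^*)$ at $(0,w^*)$. Therefore
\begin{equation}\label{tilt}
f(t,y)-2w^*t\ge\phi^*+w^*(w(y)-w^*),
\end{equation}
with equality at $(0,y^*)$. This point is thus a solution, and every solution has $\|\nabla f\|=2w^*\le G$. If $y$ is $T$-blind, then \eqref{gapB} and $(w^*)^2\ge5\epsilon$ give $w(y)^2\ge(w^*)^2+3\epsilon>(w^*+\epsilon/w^*)^2$. By \eqref{tilt}, the error at $(t,y)$ then exceeds $\epsilon$ for every $t$. Lemma \ref{lem:hide} shows that $T$ queries are needed.

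For the $\ell_1$ penalty, let $n=m+1$ and let $\mathbf 1\in\RR^n$ be the all-ones vector. Use the coordinates $x=D\mathbf 1+Q(t,y)$, where $Q$ is a fixed orthogonal matrix with first column $-\mathbf 1/\sqrt n$. This change of coordinates preserves $\cL^p_R$. With $\lambda=2w^*/\sqrt n$,
$$\lambda\|x\|_1\ge\lambda\langle\mathbf 1,x\rangle=\lambda nD-2w^*t.$$
Equality holds when $x\ge0$, and in particular at the image of $(0,y^*)$, since $\|y^*\|\le D$. So that point remains a solution, and the error at every point is at least what it was for the linear term. Every solution has $\|\nabla f\|\le\lambda\sqrt n\le G$, and the same lower bound follows.
\end{proof}

\section{Conclusions}\label{sc:concl}
Smoothness along gradient segments gives the classical accelerated rates for unconstrained convex minimization, but not for problem \eqref{prob}. In high dimension, one half-space constraint is as hard as an arbitrary known convex term $\psi$. In the ranges of Theorem \ref{thm:main}, the accelerated proximal gradient method with a shortened step, restarted under quadratic growth, is optimal up to an absolute constant.

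Our hard instances depend on $\epsilon$ and their dimension grows as $\epsilon\to0$, so the results do not describe the asymptotic rate on one fixed function. The numerical constants have not been optimized, and the methods need the class parameters. We have also not determined the complexity when $f$ is strongly convex on all of $\RR^n$.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:hide}]
We may assume that the method makes exactly $T-1$ queries $y^{(1)},\dots,y^{(T-1)}$, and we denote its output by $y^{(T)}$. Consider a simulated run, with the same random seed, in which the $k$th query is answered using $\phi_k$. In this run, $y^{(k)}$ is determined by the seed and $u_1,\dots,u_{k-1}$. Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $m-k+1$. So the conditional mean of $\langle u_i,y^{(k)}\rangle^2$ is at most $\|y^{(k)}\|^2/(m-T)$. By Markov's inequality,
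$$\Pr\Big[\|y^{(k)}\|<10d\ \text{ and }\ |\langle u_i,y^{(k)}\rangle|>\xi\Big]\le\frac{100d^2}{\xi^2(m-T)}\le\frac1{10T^2}.$$
By a union bound over the pairs $i\ge k$, with probability at least $9/10$ every $y^{(k)}$ is $k$-blind. On this event, part 3) of Lemma \ref{lem:chain} shows that all simulated answers are the true ones. The true run then coincides with the simulated run, and its output is $T$-blind.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{Aronsson} G. Aronsson, On certain singular solutions of the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$, \emph{Manuscripta Math.} 47 (1984).
\bibitem{BT} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009).
\bibitem{BDL} T. Z. Boulmezaoud, A. Daniilidis, and T. M. L\^e, A convexity criterion via the De Giorgi slope, arXiv:2606.01154, 2026.
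\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020).
\bibitem{DGN} O. Devolder, F. Glineur, and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, \emph{Math. Program.} 146 (2014).
\bibitem{Doikov} N. Doikov, Lower complexity bounds for minimizing regularized functions, arXiv:2202.04545, 2022.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut, Optimal first-order methods for convex functions with a quadratic upper bound, arXiv:2205.15033, 2022.
\bibitem{GN} C. Guzm\'an and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, \emph{J. Complexity} 31 (2015).
\bibitem{MKWDG} A. Mishkin, A. Khaled, Y. Wang, A. Defazio, and R. M. Gower, Directional smoothness and gradient methods: convergence and adaptivity, \emph{NeurIPS}, 2024; arXiv:2403.04081.
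\bibitem{NNG} I. Necoara, Yu. Nesterov, and F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, \emph{Math. Program.} 175 (2019).
\bibitem{NN} A. Nemirovski and Yu. Nesterov, Optimal methods of smooth convex minimization, \emph{USSR Comput. Math. Math. Phys.} 25 (1985).
\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{N04} Yu. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{N13} Yu. Nesterov, Gradient methods for minimizing composite functions, \emph{Math. Program.} 140 (2013).
\bibitem{N15} Yu. Nesterov, Universal gradient methods for convex optimization problems, \emph{Math. Program.} 152 (2015).
\bibitem{RA} V. Roulet and A. d'Aspremont, Sharpness, restart, and acceleration, \emph{SIAM J. Optim.} 30 (2020).
\bibitem{Tseng} P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.
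\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, \emph{NeurIPS}, 2016.
\bibitem{ZY} H. Zhang and W. Yin, Gradient methods for convex minimization: better rates under weaker conditions, arXiv:1303.4645, 2013.
\end{thebibliography}
}

\end{document}
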